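# Near-optimal Posterior Contraction of Dirichlet Location-scale Mixtures of Normals in Regression with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with centred Gaussian covariates, where the error density has a Dirichlet location-scale mixture of normals prior with a suitable base measure of polynomial type. We prove a finite sample contraction bound for the slopes that applies to every error vector independent of the covariates. It requires no symmetry, smoothness, moments or common distribution of the errors.

Now let the errors be iid with a bounded density having a moment of some positive order. Suppose this density is log-concave, or a finite mixture of log-concave densities with a common mode, or given by an elementary formula. Then the bound matches the minimax rate for a *known* error density, up to logarithmic factors in the sample size.

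In fixed dimension, and up to logarithms, one prior gives the rate $n^{-1/2}$ for every error distribution, and the rate $n^{-1}$ whenever the density has a jump. It also tolerates a majority of arbitrary outliers that are independent of the covariates.

*AMS subject classification.* Primary 62G20, 62J05, 62F15.

*Keywords and phrases.* Dirichlet process, location-scale mixtures, posterior contraction, irregular models, Hellinger modulus.

## 1 Introduction

A common Bayesian treatment of the regression model $Y_i=x_i^T\beta+\epsilon_i$ gives the errors the random density

$$f(y)=\int\phi_{\theta,v}(y)\,dP(\theta,v),\qquad P\sim Dir(\alpha G_0),\tag{1.1}$$

where $\phi_{\theta,v}$ is the normal density with mean $\theta$ and variance $v=\sigma^2$ (Ferguson, 1983, Lo, 1984). The hope is that the posterior will learn $\beta$ about as well as if the error law were known.

Amewou-Atisso et al. (2003) proved consistency for symmetric errors and fixed covariates. Tokdar (2006) showed that mixing over all scales extends this to heavy tailed errors. Rates came later, for regular errors. Chae, Kim and Kleijn (2019) proved a Bernstein-von Mises theorem with the mixing distribution confined to a compact set. Chae, Lin and Dunson (2019) and Lee et al. (2021) treated sparse regression with smooth, symmetric, light tailed errors.

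These results leave the original hope unsettled, because the best rate itself depends on the error law. It is $n^{-1/2}$ for Cauchy errors, $n^{-1}$ for uniform errors, and faster still when the density has a pole (Ibragimov and Has'minskii, 1981). Bayesian results with such rates, for example Chernozhukov and Hong (2004) and Kleijn and Knapik (2012), build the singularity into the model.

Adaptation to an unknown singularity has been obtained with specially designed estimators. Baraud et al. (2017) adapt over a list of candidate error densities. For a centre of symmetry, Kao et al. (2024) adapt to the behaviour at the ends of the support. Compton and Valiant (2025) nearly attain the known-density rate for the centre of any finite mixture of symmetric log-concave densities with a common centre. They also show that this is impossible over all symmetric unimodal densities.

We show that, with Gaussian covariates and a suitable $G_0$, the ordinary posterior from (1.1) adapts in this way without tuning. Theorem 3.1 says roughly the following. If shifting some interval by at most $r$ significantly changes the number of errors in it, then the posterior concentrates within distance $r$ of the true slopes. The errors may be any fixed real numbers. Theorem 4.1 deduces the known-density minimax rate, up to logarithms and in growing dimension, over a large nonparametric class. We know of no earlier regression procedure, Bayesian or not, with this guarantee for all log-concave errors.

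General contraction theory (Ghosal et al., 2000) pays for estimating $f$, which costs $n^{-2/5}$ in Hellinger distance over log-concave densities. Our proof never estimates $f$. A wrong slope adds Gaussian noise to the residuals, and this only increases the variance of each component. In addition, a location-scale mixture can be cut at a point and stretched at a polylogarithmic cost in log marginal likelihood. The components affected by a cut lie in a region analogous to the sets $K_x$ of Tokdar (2006).

Section 2 gives the assumptions. Sections 3 and 4 contain the main results, and the lemmas are proved in the appendix.

The scope has three limits. The covariates must be Gaussian, and Remark 3.2 shows that some restriction on them is necessary. The conjugate normal-inverse gamma base measure is not covered. The intercept is absorbed into the errors, since we do not assume symmetry.

## 2 Preliminaries

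**The model.** We observe $Y_i=x_i^T\beta_0+\epsilon_i$ for $1\le i\le n$, with $n\ge2$. The $x_i$ are iid $N_p(0,\Sigma)$, where $\Sigma$ is nonsingular and need not be known. They form the rows of $X$. The vector $\epsilon$ is independent of $X$. We write $\|b\|^2=b^T\Sigma b$, and $|b|$ for the Euclidean norm.

Under the prior, $\beta\sim\mu$ and, independently, the errors are iid from (1.1). Put $\nu=\alpha G_0$.

**Assumption G.** The measure $\nu$ has a positive $C^1$ density $g(\theta,v)$ such that, for some $\kappa\ge1$,

$$|\partial_\theta\log g|\le\frac{\kappa}{1+|\theta|},\qquad -\frac{\kappa}{1+\theta^2+v}\le\partial_v\log g\le\frac{\kappa}{v}.$$

An example is $g\propto v^a(1+\theta^2+v)^{-b}$ with $a\ge0$ and $b>a+3/2$. It arises from a normal law for $\theta$ and a gamma law for $v$ that share a gamma distributed precision. Assumption G implies

$$g(\theta,v)\ge g(0,1)(1+|\theta|)^{-\kappa}\min(v,1/v)^\kappa.\tag{2.1}$$

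The analysis uses a range parameter $H\ge n^3$, which the prior does not need. Set

$$\Lambda=\log H,\qquad d=p\Lambda+\Lambda^3.$$

**Assumption M.** The prior on the slopes satisfies

$$\mu(\|\beta-\beta_0\|\le H^{-8})\ge H^{-10p},\qquad \int_{\|\beta-\beta_0\|>H}e^{\|\beta-\beta_0\|^{1/2}}d\mu\le1.$$

This holds for large $n$ if $\mu=N_p(0,I)$, $p\le n$, $|\beta_0|^2=O(p)$, and the eigenvalues of $\Sigma$ stay away from $0$ and $\infty$.

Constants $C,c>0$ may change from line to line. They depend only on $\nu$ unless stated otherwise.

**Marginal likelihoods.** Let $\lambda$ be a finite measure on an index set, with total mass $|\lambda|$, and let $k_z\ge0$ be functions on $\mathbb R$. For a finite vector $y$ define

$$Z^k_\lambda(y)=\sum_\pi\prod_{S\in\pi}(|S|-1)!\int\prod_{i\in S}k_z(y_i)\,d\lambda(z),$$

where $\pi$ ranges over the partitions of the coordinates. The empty vector has value $1$. We drop the superscript when $z=(\theta,v)$ and $k_z=\phi_z$.

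With $a^{(n)}=a(a+1)\cdots(a+n-1)$, the partition formula of Lo (1984) reads

$$Z^k_\lambda(y)=|\lambda|^{(n)}\,E\prod_{i=1}^n\int k_z(y_i)\,dP(z),\qquad P\sim Dir(\lambda).\tag{2.2}$$

The posterior of $\beta$ is therefore

$$\Pi(U\mid X,Y)=\frac{\int_UZ_\nu(Y-X\beta)\,d\mu(\beta)}{\int Z_\nu(Y-X\beta)\,d\mu(\beta)}.\tag{2.3}$$

The denominator is finite for Lebesgue almost every $Y$. It can be infinite for special error vectors, such as those with many ties. The numerators we consider are almost surely finite, and in that case we read the ratio as zero.

Three properties follow from the definition.

* **(Z1)** $Z^k_\lambda$ is increasing in $\lambda$ and in $k$. For $c\ge1$, $Z_{c\lambda}\le c^nZ_\lambda$.
* **(Z2)** $Z_{\lambda_1+\lambda_2}(y)=\sum_SZ_{\lambda_1}(y_S)Z_{\lambda_2}(y_{S^c})$, where $S$ ranges over all sets of coordinates.
* **(Z3)** If $\xi\sim N_n(0,tI)$, then $EZ_\nu(y+\xi)=Z_{\nu_t}(y)$, where $\nu_t$ has density $g(\theta,v-t)1\{v>t\}$.

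Let $\nu_*$ be the restriction of $\nu$ to $\{\sigma\ge H^{-6}\}$, and put $Z_*=Z_{\nu_*}$. This function is positive and finite everywhere. We also use the elementary bound

$$\phi_{\theta,v}\le\Big(\frac{v'}{v}\Big)^{1/2}\exp\Big\{\frac{(\theta-\theta')^2}{2(v'-v)}\Big\}\,\phi_{\theta',v'},\qquad v<v'.\tag{2.4}$$

## 3 Posterior Contraction: Arbitrary Errors

For a finite measure $F$ on $\mathbb R$ define

$$D_F(r)=\sup\Big(\sqrt{F(I)}-\sqrt{F(I+\delta)}\Big)^2.$$

The supremum is over intervals $I=[a,b)$ and shifts $|\delta|\le r$ such that $I$ and $I+\delta$ lie in $[-H,H]$. We apply it first to the counting measure $N(I)=\#\{i:\epsilon_i\in I\}$.

For such $I$ and $\delta$, and $0\le q\le1/2$, call

$$W(x)=x+\psi(x),\qquad \psi(x)=q\int_{-\infty}^x(1_I-1_{I+\delta})$$

an *$r$-warp*. It is increasing and piecewise affine, with at most four knots, and it equals the identity outside $[-H,H]$. Its right derivative $W'$ lies in $[1/2,3/2]$, and differs from $1$ only on two intervals of length at most $r$. Also $|\psi|\le r$.

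The next two lemmas are deterministic. They hold under Assumption G, for all $\epsilon\in\mathbb R^n$, once $n$ exceeds a constant.

**Lemma 3.1.** *If $W$ is an $r$-warp and $H^{-1}\le r\le\sqrt t\le H$, then*

$$Z_{\nu_t}\big(W(\epsilon_1),\dots,W(\epsilon_n)\big)\prod_{i=1}^nW'(\epsilon_i)\le e^{C\Lambda^3}Z_*(\epsilon).$$

**Lemma 3.2.** *If $\max_i|y_i-\epsilon_i|\le H^{-7}$, then $Z_\nu(y)\ge e^{-1-\kappa}Z_*(\epsilon)$.*

They control the numerator and the denominator of (2.3) respectively, and lead to the main result.

**Theorem 3.1.** *Let the covariates be Gaussian as in Section 2, and let Assumptions G and M hold. There is a constant $C_0$, depending only on $\nu$, with the following property. For every fixed $\epsilon\in\mathbb R^n$ and every $r\in[H^{-1},H]$ with $D_N(r)\ge C_0d$,*

$$E\,\Pi\big(\|\beta-\beta_0\|\ge r\mid X,Y\big)\le4e^{-D_N(r)/100}.$$

**Remark 3.1.** The expectation is over $X$ alone, and errors outside $[-H,H]$ are unrestricted. Compton and Valiant (2025) construct their location estimator by searching over interval counts on the square root scale. Theorem 3.1 shows that the posterior benefits from the best interval automatically. Comparing a marginal density with its Gaussian smoothing, as in (Z3), is in the spirit of the superharmonic marginals of Stein (1981).

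**Proof of Theorem 3.1.** Write $D=D_N(r)$ and $u=D/100$. Since $D\le n$, taking $C_0$ large ensures that $n$ is large and $p\le n$.

*Choice of the warp.* Let $I,\delta$ attain $D$, labelled so that $N_1=N(I)>N_2=N(I+\delta)$. By optimality, $N(I+s)\le N_1$ for all $s$ between $0$ and $\delta$. Take $q=(N_1-N_2)/(6N_1)$ and put $h_i=\psi(\epsilon_i)$.

Since $\psi(x)=q\int_0^\delta1_{I+s}(x)\,ds$, the Cauchy-Schwarz inequality gives $|h|^2\le q^2r^2N_1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_i\log W'(\epsilon_i)-\frac{|h|^2}{r^2}\ \ge\ q(N_1-N_2)-3q^2N_1=\frac{(N_1-N_2)^2}{12N_1}\ \ge\ \frac D{12}.\tag{3.1}$$

*The numerator.* The vector $\Sigma^{-1/2}X^Th$ has law $N_p(0,|h|^2I)$. By Gaussian concentration, the event

$$\mathcal E=\big\{|\Sigma^{-1/2}X^Th|\le|h|(\sqrt p+\sqrt{2u})\big\}$$

has probability at least $1-e^{-u}$. This event does not depend on $\beta$.

Fix $\beta$, and put $t=\|\beta-\beta_0\|^2$ and $\xi=X(\beta_0-\beta)$. Then $\xi\sim N_n(0,tI)$ and $Y-X\beta=\epsilon+\xi$. A Gaussian change of mean and (Z3) give

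$$E\Big[Z_\nu(\epsilon+\xi)\exp\Big\{\frac{h^T\xi}{t}-\frac{|h|^2}{2t}\Big\}\Big]=Z_{\nu_t}(\epsilon+h).$$

On $\mathcal E$ we have

$$\frac{h^T\xi}{t}\ge-\frac{|h|(\sqrt p+\sqrt{2u})}{\sqrt t}\ge-\frac{|h|^2}{2t}-p-2u.$$

For $r\le\sqrt t\le H$, Lemma 3.1 and (3.1) now yield

$$E\big[1_{\mathcal E}Z_\nu(Y-X\beta)\big]\le e^{C\Lambda^3+p+2u-D/12}Z_*(\epsilon).\tag{3.2}$$

For every $t\ge H^{-2}$, Assumption G gives $\nu_t\le(1+t)^\kappa\nu_*$. By (Z1) and (Z3),

$$EZ_\nu(Y-X\beta)\le(1+t)^{\kappa n}Z_*(\epsilon).\tag{3.3}$$

If $\sqrt t>H\ge n^3$, the factor $(1+t)^{\kappa n}$ is at most $\exp(t^{1/4}-n)$. Its integral over these $\beta$ is at most $e^{-n}\le e^{-D}$, by Assumption M. In particular, (3.3) shows that the numerator is almost surely finite.

Integrate (3.2) and (3.3) over their respective ranges and apply Markov's inequality. With probability at least $1-2e^{-u}$,

$$\int_{\|\beta-\beta_0\|\ge r}Z_\nu(Y-X\beta)\,d\mu\le2e^{C\Lambda^3+p+3u-D/12}Z_*(\epsilon).$$

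*The denominator.* With probability at least $1-e^{-n}$, all $|\Sigma^{-1/2}x_i|$ are at most $H$. Lemma 3.2 then applies to $y=Y-X\beta$ whenever $\|\beta-\beta_0\|\le H^{-8}$. So the denominator is at least $e^{-1-\kappa}H^{-10p}Z_*(\epsilon)$.

The factor $Z_*(\epsilon)$ cancels. For large $C_0$, the ratio is at most $e^{-u}$ with probability at least $1-3e^{-u}$. □

**Corollary 3.1.** *Keep the assumptions on the covariates and the prior. Let the errors be independent, and let $F$ be the average of their distributions. If $r\in[H^{-1},H]$ and $nD_F(r)\ge8C_0d$, then*

$$E\,\Pi\big(\|\beta-\beta_0\|\ge r\mid X,Y\big)\le8e^{-nD_F(r)/800}.$$

**Proof.** Choose $I,\delta$ attaining at least half of $D_F(r)$. For any interval $J$, Chernoff's bound gives

$$\Pr\big(|\sqrt{N(J)}-\sqrt{nF(J)}|\ge s\big)\le2e^{-s^2}.$$

Apply this to $I$ and $I+\delta$ with $s^2=nD_F(r)/32$. Then $D_N(r)\ge nD_F(r)/8$ outside an event of probability $4e^{-s^2}$. Now apply Theorem 3.1 conditionally on $\epsilon$. □

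**Remark 3.2.** Theorem 3.1 fails for some lattice covariates. Take $p=1$, $\beta_0=0$, $\mu=N(0,1)$, and $x_i$ uniform on $\{-j,\dots,j\}$, where $s=2j+1\ge2\kappa+4$ and $s$ divides $n$. Arrange the errors in blocks $(a_l-j,\dots,a_l+j)$. Here $a_l\in[0,1]$, and $1,a_1,a_2,\dots$ are rationally independent.

With probability tending to one, some block has covariates $(-j,\dots,j)$. Its residuals all coincide at $\beta=1$. Treating that block as one cluster and using (2.1) bounds $Z_\nu(Y-X\beta)$ below, near $\beta=1$, by a multiple of $|\beta-1|^{2\kappa+3-s}$. This is not integrable.

For $|\beta|\le1/(4j)$, no three residuals coincide. The function $Z_\nu$ is locally bounded at such points, because $g$ is bounded on $\{v\le1\}$ and $\int_0^1v^{-1/2}dv<\infty$. By Fatou's lemma, a small generic perturbation of the errors therefore gives a proper posterior with arbitrarily little mass on $\{|\beta|\le1/(4j)\}$. With Gaussian covariates, bounded errors always give contraction, by Corollary 4.1 below.

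## 4 Posterior Contraction: Optimality

### 4.1. Comparison with a known error density

For a density $f$ put

$$h_f^2(\delta)=\int\big(\sqrt{f(x)}-\sqrt{f(x+\delta)}\big)^2dx,\qquad \omega_f(s)=\inf\{\delta>0:h_f^2(\delta)\ge s\}.$$

The function $h_f$ is even, continuous and subadditive. The function $\omega_f$ is the Hellinger modulus of $f$.

Let $\mathcal C_k$ consist of the densities $f$ that satisfy at least one of the following conditions.

1. For every $\delta\in\mathbb R$ and $b>0$, the set $\{x:f(x+\delta)>bf(x)\}$ is a union of at most $k$ intervals, up to a null set.
2. The density $f$ is a mixture of at most $k$ log-concave densities with a common mode.

Every log-concave density is in $\mathcal C_1$. Condition 1 holds, for some $k$, for every density defined by finitely many algebraic operations, exponentials, logarithms and case distinctions. This follows from the o-minimality of the real exponential field (Wilkie, 1996), which bounds the number of components uniformly in a definable family of sets. So the Cauchy, $t$, beta, gamma, Weibull and Pareto densities are covered, as are their finite mixtures.

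**Lemma 4.1.** *Let $f\in\mathcal C_k$ have distribution $F$, with $F(|x|>H/4)\le n^{-2}$. Then for $0<\delta\le H/2$,*

$$h_f^2(\delta)\le Ck(\log n)\{D_F(\delta)+1/n\}.$$

The idea of the lemma is that threshold tests lose only a logarithmic factor of squared Hellinger distance. We take it from Pensia et al. (2024) and Compton and Valiant (2025). A self-contained proof is in the appendix.

**Theorem 4.1.** *Let the covariates be Gaussian as in Section 2, and let Assumptions G and M hold. Let the errors be iid with density $f\in\mathcal C_k$, where $F(|x|>H/4)\le n^{-2}$. There are constants $C_1,c_1$, depending only on $\nu$, such that the following hold whenever*

$$s_n=C_1k\,d\,(\log n)/n\le1.$$

*(a) With $r_n=\max\{\omega_f(s_n),1/H\}$,*

$$E\,\Pi\big(\|\beta-\beta_0\|\ge r_n\mid X,Y\big)\le8e^{-d}.$$

*(b) Suppose also that $f\le H/n$. Then $r_n=\omega_f(s_n)$. Moreover, every estimator $\hat\beta$, even one that uses $f$ and $\Sigma$, satisfies*

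$$\sup_\beta\ \Pr\nolimits_\beta\Big\{\|\hat\beta-\beta\|>\frac1{16}\,\omega_f\Big(\frac{c_1p}{n\Lambda}\Big)\Big\}\ge\frac13.$$

**Remark 4.1.** Suppose $f$ is bounded and satisfies Tokdar's moment condition $\int|x|^\eta f<\infty$ for some $\eta>0$. Then $H$ can be a power of $n$. The arguments of $\omega_f$ in (a) and (b) differ by a factor $O(k\log^5n)$. Thus not knowing $f$ costs the posterior at most a polylogarithmic factor in sample size. We do not claim that these logarithms are sharp.

**Proof of Theorem 4.1.** Taking $C_1$ large forces $n$ to be large and $\Lambda/n$ to be small.

(a) The tail condition gives $h_f^2(H/2)>1$, so $\delta=\omega_f(s_n)\le H/2$. Since $h_f^2(\delta)=s_n$, Lemma 4.1 gives

$$nD_F(\delta)\ge C_1d/C-1\ge\max(8C_0,800)\,d.$$

Since $D_F$ is nondecreasing, Corollary 3.1 applies at $r_n$.

(b) We have $1/n\le D_F(\delta)\le\delta\sup f$, so $\delta\ge1/H$. This proves the first claim.

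Put $s=c_1p/(n\Lambda)$ and $r=\omega_f(s)\le H/2$. Let $\bar f$ be $f$ conditioned on $[-H,H]$. Replacing $f$ by $\bar f$ changes the law of the data by at most $1/n$ in total variation. Let

$$f^\circ(x)=(1-n^{-2})\bar f(x)+\frac{n^{-2}}{\pi(1+x^2)}.$$

For $\|\beta\|\le r$, write $x_1^T\beta=\|\beta\|\zeta$ with $\zeta$ standard normal. By subadditivity of $h_f$, the squared Hellinger distance between $\bar f(\cdot-x_1^T\beta)$ and $f^\circ$ is at most $C(1+|\zeta|)^2s+Cn^{-2}$. The logarithm of their ratio is at most $C(\Lambda+|\zeta|)$.

For any two densities, the Kullback-Leibler divergence satisfies

$$K(f_1,f_2)\le C\Big(1+\log\sup\frac{f_1}{f_2}\Big)\int(\sqrt{f_1}-\sqrt{f_2})^2$$

(Birgé and Massart, 1998). Draw $\beta$ uniformly from $\{\|\beta\|\le r\}$. Its mutual information $\mathcal I$ with the data then satisfies

$$\mathcal I\le n\sup_{\|\beta\|\le r}EK\big(\bar f(\cdot-x_1^T\beta),f^\circ\big)\le Cn\Lambda(s+n^{-2})\le p\log2,$$

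provided $c_1$ is small. A ball of radius $r/16$ has probability at most $16^{-p}$ under this uniform law. Fano's inequality gives

$$\Pr(\|\hat\beta-\beta\|\le r/16)\le\frac{\mathcal I+\log2}{p\log16}\le\frac12.$$

Returning from $\bar f$ to $f$ costs at most $1/n$. □

### 4.2. Explicit rates

Theorem 3.1 needs only one informative interval, so it also gives rates outside the classes $\mathcal C_k$. We say that the posterior *contracts at rate* $r_n$ if $E\,\Pi(\|\beta-\beta_0\|\ge Mr_n\mid X,Y)\to0$ for some constant $M$.

**Corollary 4.1.** *Let the covariates be Gaussian. Let Assumptions G and M hold with $H=n^K$ for a fixed $K\ge3$, so that $d\asymp p\log n+\log^3n$. Suppose $d/n\to0$.*

1. *Suppose at least $m$ errors lie in a fixed interval $[-R,R)$, the others are arbitrary, and $nd/m^2\to0$. Then the posterior contracts at rate $\sqrt{nd}/m$. In particular, it contracts at rate $\sqrt{d/n}$ for iid errors from any fixed distribution.*
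2. *Suppose the errors are iid with a density whose one-sided limits at some point are finite and different. Then it contracts at rate $d/n$.*
3. *Suppose the errors are iid and $F([a,a+\delta))\sim b\delta^\gamma$ as $\delta\downarrow0$, where $b>0$, $1/K<\gamma<2$ and $\gamma\ne1$. Then it contracts at rate $(d/n)^{1/\gamma}$.*
4. *Suppose the errors are independent, with possibly different densities that are unimodal at $0$. Suppose $m$ of them satisfy $\Pr(|\epsilon_i|\le1)\ge1/2$, where $m/d\to\infty$. Then it contracts at rate $\max(\rho^{1/6},\rho^{1/2})$, where $\rho=nd^3/m^4$.*

**Remark 4.2.** Up to logarithms, part 1 is the rate that d'Orsi et al. (2021) obtained for the Huber estimator with outliers independent of the design. For fixed $p$, part 4 has the two regimes known for estimating a common mean under unknown unequal variances (Liang and Yuan, 2020, Compton and Valiant, 2024). Here the same posterior achieves all four rates.

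**Proof.** *Part 1.* Let $\delta\le R$. Some window $[b,b+\delta)$ with $b\in[-R,R)$ contains at least $m\delta/(3R)$ errors. Among the $n+1$ consecutive windows of length $\delta$ to the left of $-R$, some window $[a,a+\delta)$ is empty. The interval $I=[a,b)$ shows that

$$D_N(\delta)\ge m^2\delta^2/(36R^2n).$$

Apply Theorem 3.1. For iid errors, choose $R$ so that $m\ge n/2$ with probability tending to one.

*Parts 2 and 3.* In part 2, compare the windows of length $\delta$ on the two sides of the jump. In part 3, compare $[a,a+\delta)$ with $[a+\delta,a+2\delta)$, whose masses have limiting ratio $2^\gamma-1\ne1$. For small $\delta$, $D_F(\delta)$ is at least a positive multiple of $\delta$ in the first case and of $\delta^\gamma$ in the second. Apply Corollary 3.1.

*Part 4.* Put $a=m/n$. The $m$ designated errors contribute a part $f_1$ of mass $a$ to the average density $f$. After a reflection we may assume $\int_0^1f_1\ge a/4$. Both $f_1$ and $f-f_1$ are nonincreasing on $(0,\infty)$. Hence $f_1(x)\le a/x$ and $f(x)\le1/x$ there. Let $I=[0,8)$, $b=F(I)\ge a/4$ and $J=[0,H/2)$.

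For $\delta\le1$, monotonicity gives $F(I)-F(I+\delta)\ge a\delta/8$ and $F(J)-F(J+\delta)\ge cb\delta$. Thus

$$D_F(\delta)\ge c\delta^2\max(a^2/b,\ b^2)\ge ca^{4/3}\delta^2.$$

For $64\le\delta\le H/2$, we have $F(I)-F(I+\delta)\ge a/8$. If $F(I+\delta)\le b/2$, then $D_F(\delta)\ge ca$. Otherwise $f\ge b/16$ on $(0,\delta)$, so $F(J)-F(J+\delta)\ge cb\delta$. In that case

$$D_F(\delta)\ge c\max(a^2/b,\ b^2\delta^2)\ge ca^{4/3}\delta^{2/3}.$$

Since $D_F$ is nondecreasing, $D_F(\delta)\ge c\min(a,\ a^{4/3}\delta^2,\ a^{4/3}\delta^{2/3})$ for all $\delta\le H/2$. Finally $na^{4/3}=d\rho^{-1/3}$, and Corollary 3.1 applies. □

## Appendix: Proofs

Until the proof of Lemma 4.1, $n$ exceeds a suitable constant. Put $A=10\sqrt\Lambda$.

A *dictionary* is a set of $L\le H^{11}$ normal densities, each with $|\theta|\le H^6$ and $H^{-6}\le\sigma\le H^6$, that includes $\phi_{0,H^2}$ and $\phi_{0,H^{12}}$. Given a dictionary, write $k\preceq b$ if the function $k$ is bounded on all of $\mathbb R$ by a nonnegative combination of its members whose coefficients sum to at most $b$.

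For an interval or a point $J\subset[-H^4,H^4]$, and $\rho\in[H^{-5},H]$, define the *tent*

$$R(J,\rho)=\{(\theta,\sigma^2):\ \rho\le\sigma\le2H^4,\ \operatorname{dist}(\theta,J)\le3A\sigma\}.$$

**Lemma A.1.** *There is a dictionary of size $L\le C(A|J|/\rho+\Lambda^2)$ such that $\phi_z\preceq1+C/n$ for all $z\in R(J,\rho)$.*

**Proof.** Given $z=(\theta,v)$, choose $s\in\{2^j:j\in\mathbb Z\}$ with $2s^2\le v<8s^2$. Put $u=v-s^2$ and $\Delta=s/A$. By Poisson summation, any normal density $\varphi$ with variance at least $s^2/2$ satisfies

$$\Big|\Delta\sum_{y\in\Delta\mathbb Z}\varphi(y)-1\Big|\le2\sum_{l\ge1}e^{-\pi^2l^2A^2}\le\frac1n.$$

As a function of $y$, the product $\phi_{\theta,u}(y)\phi_{y,s^2}(x)$ equals $\phi_z(x)$ times such a density. Hence

$$\phi_z\le(1-1/n)^{-1}\sum_{y\in\Delta\mathbb Z}\Delta\,\phi_{\theta,u}(y)\,\phi_{y,s^2},$$

and the weights $\Delta\phi_{\theta,u}(y)$ sum to at most $1+1/n$.

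If $|y-\theta|>A\sigma$, then $\phi_{\theta,u}(y)\le\sqrt2H^{-25}\phi_{\theta,2u}(y)$. These terms of the sum total at most $2H^{-25}\phi_{\theta,2u+s^2}$. By (2.4), this is at most $n^{-1}\phi_{0,H^{12}}$.

The remaining $y$ lie within $12As$ of $J$. There are at most $A|J|/s+24A^2+1$ such grid points. Summing over the $O(\Lambda)$ dyadic values of $s$ in $[\rho/3,2H^4]$ gives the bound on $L$. □

The next lemma removes components that are dominated by a dictionary. Its counting step is the multinomial bound used for universal portfolios (Cover, 1991, Cover and Ordentlich, 1996).

**Lemma A.2.** *Fix a dictionary of size $L$. Let $\lambda=\lambda_1+\lambda_2$, where the two parts live on disjoint index sets, and let $T$ map the first set into $\mathbb R\times\mathbb R^+$. Suppose that:*

1. *$(k_z-\phi_{Tz})_+\preceq B/n$ on the first set, and $k_z\preceq1+B/n$ on the second;*
2. *$\lambda'\ge\nu_*$ and $\lambda'\ge\lambda_1\circ T^{-1}$;*
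3. *$|\lambda|\le B$ and $|\lambda'|\le B$.*

*Then $Z^k_\lambda\le e^{CL\Lambda}Z_{\lambda'}$ on $\mathbb R^n$, where $C$ depends also on $B$.*

**Proof.** Enlarge the first index set by adding normal kernels with measure $\lambda'-\lambda_1\circ T^{-1}$. By (Z1), we may thus assume $\lambda_1\circ T^{-1}=\lambda'$ and $|\lambda|\le2B$.

Let $P\sim Dir(\lambda)$. Restrict $P$ to the first set, normalize it, and let $P'$ be its image under $T$. Then $P'\sim Dir(\lambda')$. Put $\varphi_0=\int\phi_z\,dP'$, and call the dictionary members $\varphi_1,\dots,\varphi_L$. For some random probability vector $w$,

$$\int k_z\,dP\le(1+B/n)\sum_{j=0}^Lw_j\varphi_j.$$

Expand the product in (2.2) over allocations $(S_0,\dots,S_L)$ of the coordinates. A multinomial probability is at most one, so $\prod_jw_j^{|S_j|}\le\prod_j|S_j|!/n!$. Also $|\lambda|^{(n)}/n!\le(en)^{2B}$. Therefore

$$Z^k_\lambda(y)\le H^C\sum_{S_0,\dots,S_L}\Big(|S_0|!\,E\prod_{i\in S_0}\varphi_0(y_i)\Big)\prod_{j=1}^L\Big(|S_j|!\prod_{i\in S_j}\varphi_j(y_i)\Big).$$

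By (2.2) and $|\lambda'|\ge|\nu_*|\ge c$, the first factor is at most $CnZ_{\lambda'}(y_{S_0})$.

For $\varphi_j=\phi_{\theta,v}$, let

$$U_j=\{(\theta',v'):|\theta'-\theta|\le\sigma/n,\ \ 1+1/n\le v'/v\le1+2/n\}.$$

By (2.4), $\varphi_j\le e^{2/n}\phi_z$ for all $z\in U_j$. By (2.1), $\nu_*(U_j)\ge H^{-C}$. Keeping only the one-block partition in the definition of $Z$, we see that the $j$th factor is at most $H^CZ_{\nu_*/(nL)}(y_{S_j})$.

Now (Z2) and (Z1) give

$$Z^k_\lambda\le H^{C(L+1)}Z_{\lambda'+\nu_*/n}\le eH^{C(L+1)}Z_{\lambda'}.\qquad\square$$

**Lemma A.3.** *Let $R$ be a tent whose dictionary from Lemma A.1 has size $L$. If $\nu_*\le\lambda\le B\nu_*$ and $0\le\eta\le B$, then*

$$Z_{\exp(\eta1_R)\lambda}\le e^{C\eta L\Lambda}Z_\lambda,$$

*where $C$ depends also on $B$.*

**Proof.** For $\eta=B$, apply Lemma A.2 with $R$ as the second set, $T$ the identity and $\lambda'=\lambda$. For fixed data, the left side has the form $\sum_ja_je^{j\eta}$ with $a_j\ge0$. Its logarithm is therefore convex in $\eta$, and we interpolate between $0$ and $B$. □

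**Proof of Lemma 3.1.** Put $k_z(x)=\phi_z(W(x))W'(x)$. The quantity to be bounded is $Z^k_{\nu_t}(\epsilon)$. Let $\mathcal K$ consist of the knots of $W$ together with $0$. Both $\mathcal K$ and $W(\mathcal K)$ have at most five points and lie in $[-H,H]$.

We begin with a pointwise estimate. Suppose $H^{-4}\le\sigma\le H^4$ and $\operatorname{dist}(\theta,W(\mathcal K))\ge A\sigma$. Let $J$ be the component of $\mathbb R\setminus\mathcal K$ that contains $W^{-1}(\theta)$, and let $s$ be the slope of $W$ on $J$. Define

$$Tz=(W^{-1}(\theta),\ v/s^2).$$

On $J$ we have $k_z=\phi_{Tz}$. For $x\notin J$, the segment from $\theta$ to $W(x)$ meets $W(\mathcal K)$, so $|W(x)-\theta|\ge A\sigma+(|x|-H)_+$. For these $x$,

$$k_z(x)\le H^4H^{-50}\exp\{-(|x|-H)_+^2/(2H^8)\}.$$

It follows that

$$k_z\le\phi_{Tz}+n^{-1}\phi_{0,H^{12}}\quad\text{on }\mathbb R.\tag{A.1}$$

Use the union of the dictionaries of the tents $R(\{a\},H^{-5})$, $a\in\mathcal K$. Its size is at most $C\Lambda^2$. Under $\nu_t$, every component has $\sigma\ge\sqrt t\ge r\ge1/H$. We divide the components into three classes.

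*Wide components: $\sigma>H^4$.* Here $k_z=\phi_z$ outside $[-H,H]$, and $k_z\le H^{-4}$ inside. So $k_z\le\phi_z+n^{-1}\phi_{0,H^2}$, and we set $Tz=z$. Since $t\le H^2$, Assumption G gives $g(\theta,v-t)\le e^{C/n}g(\theta,v)$ on this class.

*Free components: $\sigma\le H^4$ and $\operatorname{dist}(\theta,W(\mathcal K))\ge A\sigma$.* Here (A.1) applies. A piece on which $W'\ne1$ has an image of length at most $3r/2$, which is too short to contain such a $\theta$. Thus $s=1$, and $T$ only translates the component.

The image of this part of $\nu_t$ has density $g(W(\theta),v-t)$. It lives on a set where $\sqrt t\le\sigma\le H^4$ and, because $0\in\mathcal K$, where $|\theta|\ge\frac23A\sigma\ge2\sqrt t$. On that set, Assumption G gives

$$\log\frac{g(W(\theta),v-t)}{g(\theta,v)}\le\frac{\kappa r}{|\theta|-r}+\frac{\kappa t}{\theta^2}\le\frac{3\kappa\sqrt t}{|\theta|}.\tag{A.2}$$

*Cut components: $\sigma\le H^4$ and $\operatorname{dist}(\theta,W(\mathcal K))<A\sigma$.* Run a Brownian motion $B_u$ from $\theta$. Let $\tau$ be the first time $u$ at which

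$$\operatorname{dist}(B_u,W(\mathcal K))=A\sqrt{v-u}\qquad\text{or}\qquad v-u=H^{-8}.$$

For each $x$, the process $\phi_{B_u,v-u}(x)$ is a bounded martingale up to $\tau$. Hence $k_z=Ek_{z_\tau}$, where $z_\tau=(B_\tau,v-\tau)$.

If $\tau<v-H^{-8}$, then (A.1) applies to $z_\tau$. Since $1/2\le W'\le3/2$, the point $Tz_\tau$ lies in one of the tents $R(\{a\},H^{-5})$.

Otherwise $B_{v-H^{-8}}$ lies within $AH^{-4}$ of $W(\mathcal K)$. This has probability at most $10AH^{-3}\le1/n$. In this case the bounds on $W'$ give

$$k_{z_\tau}\le3\phi_{W^{-1}(B_\tau),\,4H^{-8}},$$

and the parameter on the right again lies in one of those tents. Taking expectations and using Lemma A.1, we obtain $k_z\preceq1+C/n$ for every cut component.

*Combining the classes.* For each $j\ge0$ with $2^j\sqrt t\le H^3$, put

$$R_j=R\big([-2^{j+1}\sqrt t,\ 2^{j+1}\sqrt t],\ \sqrt t\big),\qquad\eta_j=3\kappa2^{-j}.$$

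There are $O(\Lambda)$ such $j$. The right side of (A.2) is at most $\eta_j$ when $2^j\sqrt t\le|\theta|<2^{j+1}\sqrt t$, and at most $C/n$ when $|\theta|>H^3$. The images of the wide and free classes are disjoint. So their combined image measure is at most

$$\lambda'=\exp\Big(\frac Cn+\sum_j\eta_j1_{R_j}\Big)\nu_*,$$

and $\nu_*\le\lambda'\le C\nu_*$. Apply Lemma A.2, with the cut components as the second set. It gives

$$Z^k_{\nu_t}(\epsilon)\le e^{C\Lambda^3}Z_{\lambda'}(\epsilon).$$

Finally, remove the factor $e^{C/n}$ from $\lambda'$ by (Z1), and remove the factors $\exp(\eta_j1_{R_j})$ one at a time by Lemma A.3. The tent $R_j$ has a dictionary of size at most $C(2^jA+\Lambda^2)$. Hence

$$\log\frac{Z_{\lambda'}(\epsilon)}{Z_*(\epsilon)}\le C+C\Lambda\sum_j2^{-j}(2^jA+\Lambda^2)\le C\Lambda^3.\qquad\square$$

**Proof of Lemma 3.2.** For $v\ge H^{-12}$, inequality (2.4) gives

$$\phi_{\theta,v}(\epsilon_i)\le e^{1/n}\phi_{\theta,v(1+1/n)}(y_i).$$

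By Assumption G, the image of $\nu_*$ under $v\mapsto v(1+1/n)$ is at most $e^{\kappa/n}\nu$. The claim follows from (Z1). □

**Proof of Lemma 4.1.** Fix $\delta$. Let $D^\circ$ be the supremum of $(\sqrt{F(I)}-\sqrt{F(I+\delta)})^2$ over all intervals $I$, bounded or not. Intersecting $I$ with $[-H,H-\delta)$ removes mass at most $n^{-2}$ from each of $I$ and $I+\delta$. Thus $D^\circ\le2D_F(\delta)+C/n$, and it suffices to prove the lemma with $D^\circ$ in place of $D_F(\delta)$.

Put $S=f+f(\cdot+\delta)$ and $\rho=\{f-f(\cdot+\delta)\}/S$, with $\rho=0$ where $S=0$. Then $h_f^2(\delta)\le\int\rho^2S$. Suppose a step function $w$ with $M$ steps satisfies

$$w\rho\ge0,\qquad|\rho|/16-1/n\le|w|\le|\rho|.\tag{A.3}$$

Maximizing over the value of $w$ on each step $I$ gives

$$\int w^2S\le\int(2w\rho-w^2)S\le\sum_I\frac{\{F(I)-F(I+\delta)\}^2}{F(I)+F(I+\delta)}\le2MD^\circ.$$

So $h_f^2(\delta)\le C(MD^\circ+1/n)$. It remains to construct $w$ with $M\le Ck\log n$.

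For $y\in[0,1]$, let $[y]$ be the largest number $2^{-j}<y$ with $1\le j\le\lceil\log_2n\rceil$, and put $[y]=0$ if there is none. Then $y/2-1/n\le[y]\le y$.

Under condition 1, take $w=\operatorname{sign}(\rho)[|\rho|]$. Each set $\{\pm\rho>2^{-j}\}$ is a union of at most $k$ intervals, so $M\le Ck\log n$.

Under condition 2, write $f=\sum_{j\le k}f_j$, with the mixture weights included in the $f_j$. Translate the common mode to $0$. First set $f_j$ to zero wherever it is below $n^{-1}\sup f_j$. This preserves log-concavity and the mode. If $x_0>0$ is the right cut point, log-concavity puts $f_j$ above $n^{-x/x_0}\sup f_j$ on $(0,x_0)$ and below it beyond $x_0$. The left side is similar. So the total mass removed is at most $2/n$, and $h_f(\delta)$ and $\sqrt{D^\circ}$ change by $O(n^{-1/2})$. It is enough to treat the truncated function.

After truncation there are step functions $u_j$, each with $O(\log n)$ steps, such that $u_j\le f_j\le2u_j$. On $x\ge0$, put $\rho_j=1-f_j(x+\delta)/f_j(x)$, with $\rho_j=1$ where $f_j=0$. By log-concavity, $\rho_j$ is nondecreasing with values in $[0,1]$. On this half-line take

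$$w=\frac{\sum_j[\rho_j]u_j}{4\sum_ju_j},$$

with $w=0$ where $f=0$. It has $O(k\log n)$ steps. Since $\rho S=\sum_j\rho_jf_j$ and $f\le S\le2f$ there, it satisfies (A.3).

The half-line $x\le-\delta$ is handled by reflection. On $(-\delta,0)$, $f(x)$ is nondecreasing and $f(x+\delta)$ is nonincreasing. So $\rho$ is monotone there, and $w=\operatorname{sign}(\rho)[|\rho|]$ has $O(\log n)$ steps. □
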